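# Sharp Limits on the Margin in the Coverage Theory for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carè, Garatti and Campi obtained distribution-free thresholds for the least squares cost by enlarging each empirical cost by a relative margin of about six times its leverage. We study the mean coverage that is lost when six is replaced by a smaller constant $c$. With a suitable form of the margin, nothing is lost for $c\ge4$. Now take $N$ independent, identically distributed observations with scalar response, $d$ parameters, and a level bounded away from zero and one. For every $c<4$ and $d\le N^{1/3}$, the worst-case loss has order $\sqrt{d/N}$, as if no margin had been added. For $2+\sqrt3<c<4$, the largest loss over all dimensions has order $N^{-1/3}$, up to a factor $(\log N)^{1/3}$. For exchangeable observations and $c\ge2$, the miscoverage is at most $\min\{d+1,\lceil2/(c-2)\rceil\}$ times its nominal value. This bound, capped at one, is attained with vector responses and large $N$.

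*Keywords:* distribution-free mean coverage, jackknife, least squares, leverage, lower bounds

## 1. Introduction

Let $(X_j,Y_j)$, $j=1,\dots,N$, be observations with $X_j\in\mathbb R^{n\times d}$ and $Y_j\in\mathbb R^n$, and let $\hat\beta_N$ minimize $\sum_j\|Y_j-X_j\beta\|^2$. A further observation $(X,Y)$ pays the cost $\mathbf q=\|Y-X\hat\beta_N\|^2$. One would like a threshold, computed from the same $N$ observations, that $\mathbf q$ exceeds with at most a prescribed probability.

Write
$$K_j=X_j^TX_j,\qquad S=\sum_jK_j,\qquad H_j=X_jS^{-1}X_j^T,\qquad r_j=Y_j-X_j\hat\beta_N .$$
The matrix $H_j$ is the *leverage* of observation $j$, and $\mathbf q_j=\|r_j\|^2$ is its *empirical cost*. In this notation, the statistics of Carè, Garatti and Campi (2017) are
$$\bar{\mathbf q}_j=\mathbf q_j+6\,r_j^TH_j(I-H_j)^{-1}r_j\quad\text{if }7K_j\prec S, \tag{1}$$
and $+\infty$ otherwise. They proved that $\mathbb P\{\mathbf q\le\bar{\mathbf q}_{(i)}\}\ge i/(N+1)$ for independent and identically distributed (i.i.d.) observations from any distribution. A refinement in their appendix has leading constant $4.5$.

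The leave-one-out cost $r_j^T(I-H_j)^{-2}r_j$, used by the jackknife, has leading constant $2$. One may therefore suspect that anything above $2$ is an artifact of the proof. A small example points to a different number.

**Example 1 (a tied vote).** Let $X=1$, and suppose that half of the $N+1$ responses are $+1$ and half are $-1$. Whichever response is held out, the estimate moves away from it by $1/N$. Its cost is $(1+1/N)^2$, while the responses of the other sign have empirical cost $(1-1/N)^2$ and leverage $1/N$. The gap is four times the leverage. ⋆

Under independent sampling such a tie is rare, and nearby configurations produce overcoverage. The example thus leaves open whether the mean coverage suffers, and by how much.

### 1.1. Goal of this paper: the price of a smaller margin

For $c\ge0$, define
$$\mathbf q_j^c:=\begin{cases}r_j^T(I-cH_j)^{-1}r_j,&\text{if }cK_j\prec S,\\+\infty,&\text{otherwise.}\end{cases}\tag{2}$$
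To first order in the leverage, this is (1) with $c$ in place of $6$. Throughout,
$$m=N+1-i,\qquad\alpha=\frac m{N+1},$$
so that $\alpha$ is the nominal miscoverage of the $i$th ordered statistic.

**Definition 1 (deficit).** The *deficit* is
$$\Delta_c(N,i,d):=\sup_F\ \mathbb P\{\mathbf q>\mathbf q^c_{(i)}\}-\alpha,$$
where the observations are i.i.d. from $F$, and $F$ ranges over all distributions with scalar response ($n=1$) and $d$ regressors. ⋆

Our goal is to find the size of this deficit, and of its analogue for exchangeable observations.

### 1.2. Main results of this paper

For $\alpha$ bounded away from zero and one, $d\le N/(\log N)^2$ and $N$ large, we prove the following bounds on $\Delta_c$, up to constant factors.

| Constant | Lower bound | Upper bound |
|---|---|---|
| $0\le c<2$ | $\sqrt{d/N}$ | $\sqrt{d/N}$ |
| $c=2$ | $\min\{\sqrt{d/N},N^{-1/3}\}$ | $\sqrt{d/N}$ |
| $2<c\le2+\sqrt3$ | $\min\{\sqrt{d/N},N^{-1/3}\}$ | $\min\{\sqrt{d/N},(\log N/N)^{1/6}\}$ |
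| $2+\sqrt3<c<4$ | $\min\{\sqrt{d/N},N^{-1/3}\}$ | $\min\{\sqrt{d/N},(\log N/N)^{1/3}\}$ |

For $c\ge4$ we have $\Delta_c\le0$, for all $N$, $i$ and $d$. The constant $6$ can thus be lowered to $4$ and no further. Under exchangeability alone, we find the worst-case miscoverage exactly for $c\ge2$, vector responses and large $N$. It is a step function of $c$.

### 1.3. Other related literature

The closest work is Carè et al. (2017), which gives the constants $6$ and $4.5$ but no lower bound on the constant. We follow their idea of comparing the cost with an auxiliary conformal score (Vovk et al., 2005). To first order, our scores differ from theirs in one coefficient.

Barber et al. (2021) show that the jackknife can have zero coverage for a specially designed algorithm, and observe poor coverage in simulations of least squares with $d$ close to $N$. Our examples use ordinary least squares with vanishing leverages. Their jackknife+ guarantees miscoverage at most $2\alpha$ (see also Gasparin, 2026), but it is not a threshold for the cost of $\hat\beta_N$. We borrow their method of counting pairwise comparisons.

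Positive results for the jackknife, such as those of Steinberger and Leeb (2023), Amann et al. (2023) and Amann (2025), combine stability with a continuity assumption or an additive widening. Our upper bounds require none of these.

Tied majority votes are a classical source of instability for leave-one-out error estimates (Devroye and Wagner, 1979; Kearns and Ron, 1999). There they cause large fluctuations. Here they are used to produce a bias in the mean coverage.

### 1.4. Structure of the paper

Section 2 states and discusses the theorems. Section 3 describes the worst-case examples. The proofs are in the appendices.

### 1.5. Notation

- $a_{(i)}$ is the $i$th smallest of $a_1,\dots,a_N$, and $a_+=\max\{a,0\}$.
- $\prec$ and $\preceq$ denote the usual order on symmetric matrices.
- For a sample $\mathcal B$, the quantities $S_{\mathcal B}$, $\hat\beta_{\mathcal B}$ and $\mathbf q_j^c(\mathcal B)$ are computed from $\mathcal B$. The sample $\mathcal B-j$ omits observation $j$.

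## 2. Mean Coverage with a Reduced Margin

**Theorem 1 (lower bound).** *For each $\varepsilon\in(0,1/2)$ there is $\kappa>0$, depending only on $\varepsilon$, with the following property. If $0\le c<4$, $N\ge N_0(c,\varepsilon)$, $\varepsilon\le\alpha\le1-\varepsilon$ and $1\le d\le N/(\log N)^2$, then*
$$\Delta_c(N,i,d)\ge\kappa\min\{\sqrt{d/N},\,N^{-1/3}\}.\tag{3}$$
*If moreover $c<2$, then $\Delta_c(N,i,d)\ge\kappa\sqrt{d/N}$.* ⋆

The proof is in Appendix B. The comments below explain its scope and show how far it is sharp.

**a. [the form of the margin is immaterial]**

The proof uses only data sets whose leverages tend to zero uniformly. The bounds therefore hold for every statistic that is at most $\mathbf q^c_{(i)}$ when all leverages are below some fixed $\gamma>0$, with $N_0$ also depending on $\gamma$. This includes (1) with $6$ replaced by any number below $4$, whatever fixed number replaces $7$.

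Since $(1-h)^2\ge1-2h$, the leave-one-out cost never exceeds $\mathbf q_j^2$. Hence (3) also applies to the jackknife prediction interval for ordinary least squares.

The unfavorable distribution depends on $N$, $i$, $d$ and $c$. There is no conflict with asymptotic results for a fixed distribution.

**b. [the constant four, and exchangeable observations]**

The coverage proof of Carè et al. (2017) uses only exchangeability. The next theorem gives the exact limit of any such argument for the statistics (2).

**Theorem 2 (exchangeable observations).** *Let $c\ge2$ and*
$$R=\min\Big\{d+1,\Big\lceil\frac2{c-2}\Big\rceil\Big\},$$
*with $R=d+1$ if $c=2$. For all $n,d,N,i$, and any $N+1$ exchangeable observations,*
$$\mathbb P\{\mathbf q>\mathbf q^c_{(i)}\}\le\min\{1,R\alpha\}.\tag{4}$$
*If $n\ge d+1$ and $N\ge N_0(c,d)$, then for every $i$ some exchangeable distribution attains equality.* ⋆

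The proof is in Appendix C. For $c\ge4$ we have $R=1$, so $\mathbf q^c_{(i)}$ has distribution-free mean coverage $i/(N+1)$. Comparing eigenvalues shows that $\mathbf q_j^4\le\bar{\mathbf q}_j$ whenever $H_j\preceq I/10$.

Below $4$, the worst-case miscoverage doubles at once. It remains $2\alpha$ for $3\le c<4$, becomes $3\alpha$ for $8/3\le c<3$, and so on, subject to the caps in (4).

**c. [what independence adds]**

Independent observations cannot sustain these losses of constant size when $c>2$, even in high dimension.

**Theorem 3 (upper bounds).** *For i.i.d. observations with scalar response, and all $N\ge2$, $i$ and $d$:*

1. *$\Delta_c(N,i,d)\le C\sqrt{d/N}$ if $c\ge0$;*
2. *$\Delta_c(N,i,d)\le C_c(\log N/N)^{1/3}$ if $c>2+\sqrt3$;*
3. *$\Delta_c(N,i,d)\le C_c(\log N/N)^{1/6}$ if $c>2$.*

*Here $C$ is absolute and $C_c$ depends only on $c$.* ⋆

Part 1 is a standard consequence of uniform convergence. Together with Theorem 1, it shows that for $d\le N^{1/3}$ the choices $c=3.99$ and $c=0$ have deficits of the same order. Part 2 shows that the exponent $1/3$ in (3) is optimal. The proof is in Appendix D.

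**d. [what is not settled]**

For $2\le c\le2+\sqrt3$ and $d$ much larger than $N^{1/3}$, our bounds do not match. We also do not know whether the logarithm in part 2 is needed, or whether parts 2 and 3 extend to vector responses.

## 3. Worst-Case Examples

### 3.1. Independent observations in many cells

Let $M\le d$ and $\nu=\varepsilon(N+1)/(2M)$, and let $\mathsf e_1,\dots,\mathsf e_d$ be the coordinate row vectors. The population has four parts.

- **Cells**, with total probability $\varepsilon/2$. Here $X$ is uniform on $\mathsf e_1,\dots,\mathsf e_M$, and $Y$ is an independent fair sign.
- **Middle points**, with probability $\varepsilon/4$. Here $X=0$, and $\nu(Y^2-1)$ is uniform on a fixed interval $[\ell_1,\ell_2]$.
- **High points**, with a probability $p_H\in[0,\alpha]$. Here $X=0$ and $Y=3$.
- **Low points**, with the remaining probability, which is at least $\varepsilon/4$. Here $Y=0$, and $X$ is uniform on $\mathsf e_{M+1},\dots,\mathsf e_d$, or zero if $M=d$.

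Among $N+1$ observations, a cell has about $\nu$ members and is tied with probability of order $\nu^{-1/2}$. The high and middle points are tuned so that there is no overcoverage in the absence of ties, while a single tie leaves order $\nu$ extra observations uncovered. The deficit is then of order $M\sqrt\nu/N\asymp\sqrt{M/N}$. This continues until ties become common, at $M\asymp N^{1/3}$.

### 3.2. Exchangeable observations on a simplex

For $2\le R\le d+1$, let $v_1,\dots,v_R\in\mathbb R^d$ be unit vectors with pairwise inner products $-1/(R-1)$, so that their sum is zero. Choose integers $N_1,\dots,N_R\le m$ that differ by at most one and sum to $\min\{Rm,N+1\}$. Put $y_a=(N_1/N_a)v_a$.

Take $N_a$ copies of
$$X=\begin{bmatrix}I_d\\0\end{bmatrix},\qquad Y=\begin{bmatrix}y_a\\ \sqrt{4-\|y_a\|^2}\end{bmatrix}$$
for each $a$. Complete the list to $N+1$ observations using the same $X$ and $Y=0$, and permute it uniformly at random. If $n>d+1$, append zero rows.

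## A. Pairwise comparisons

Let $\mathcal B$ consist of all $N+1$ observations. For $j\ne k$, say that $k$ *beats* $j$ if
$$\|Y_k-X_k\hat\beta_{\mathcal B-k}\|^2>\mathbf q_j^c(\mathcal B-k).$$
Call $k$ *uncovered* if it fails to beat at most $m$ indices, itself included. This says exactly that its cost exceeds $\mathbf q^c_{(i)}(\mathcal B-k)$. If $U$ is the number of uncovered indices, exchangeability gives
$$\mathbb P\{\mathbf q>\mathbf q^c_{(i)}\}=\frac{\mathbb EU}{N+1}.\tag{5}$$

Call $j$ *regular* if $S_{\mathcal B-j}\succ0$. For such $j$, with $S=S_{\mathcal B}$, put
$$u_j=Y_j-X_j\hat\beta_{\mathcal B-j},\qquad g_j=S^{1/2}(\hat\beta_{\mathcal B}-\hat\beta_{\mathcal B-j})=S^{-1/2}X_j^Tu_j.$$
The last equality follows from the normal equations.

**Lemma 1.** *Let $j$ belong to two samples $\mathcal B$ and $\mathcal D$. Suppose that $c\ge c'\ge1$, $S_{\mathcal D}\preceq(c/c')S_{\mathcal B}$ and $\mathbf q_j^c(\mathcal D)<\infty$. Then $j$ is regular in $\mathcal B$ and, with $w=S_{\mathcal B}^{1/2}(\hat\beta_{\mathcal B}-\hat\beta_{\mathcal D})$,*
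$$\mathbf q_j^c(\mathcal D)\ge\|u_j\|^2+(c'-2)\|g_j\|^2+2\langle g_j,w\rangle.$$

*Proof.* We have $c'K_j\prec S_{\mathcal B}$, so $j$ is regular. Its residual in $\mathcal D$ is $r=u_j+X_jS_{\mathcal B}^{-1/2}(w-g_j)$. Therefore
$$u_j^Tr=\|u_j\|^2+\langle g_j,w\rangle-\|g_j\|^2.$$
The matrix $A=I-cX_jS_{\mathcal D}^{-1}X_j^T$ is positive definite, and $u_j^TAu_j\le\|u_j\|^2-c'\|g_j\|^2$. Now use $r^TA^{-1}r\ge2u_j^Tr-u_j^TAu_j$. □

Take $\mathcal D=\mathcal B-k$ and $c'=c\ge1$. If $k$ beats $j$, then both are regular and
$$\|u_k\|^2>\|u_j\|^2+(c-2)\|g_j\|^2+2\langle g_j,g_k\rangle.\tag{6}$$

## B. Proof of Theorem 1

We use the population of Section 3.1. Let $N_b^+$ and $N_b^-$ count the two signs in cell $b$ of $\mathcal B$, and let $N_b=N_b^++N_b^-$. Let $J$ be the number of tied cells, and put
$$V=\#\{\text{high points}\}+\sum_b\min\{N_b^+,N_b^-\}.$$
A number $\sigma\le\varepsilon(N+1)/16$, of order at least $N^{2/3}$, will be specified below. Choose $p_H$ so that $\mathbb EV=m-\sigma$. This gives $p_H\in[0,\alpha]$, because the mean of the sum does not depend on $p_H$ and is at most $\varepsilon(N+1)/4$.

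**A likely event.** Let $\mathcal G$ be the event that:

- $m-2\sigma\le V\le m$;
- $|N_b-\nu|\le\nu(\log N)^{-1/4}$ for every cell;
- there are at least $\varepsilon(N+1)/5$ middle points, with distinct costs;
- each of the coordinates $M+1,\dots,d$ has at least $\varepsilon(\log N)^2/8$ low points.

Changing one observation changes $V$ by at most one, and $\nu\ge\varepsilon(\log N)^2/2$. The bounded differences and Chernoff inequalities show that $\mathbb P(\mathcal G^c)$ decays faster than every power of $N$.

**The number of ties.** Given the cell sizes, ties are independent. A cell of positive even size $s$ is tied with probability between $(2s)^{-1/2}$ and $s^{-1/2}$. Also, $N_b$ is even with probability
$$\tfrac12\big[1+(1-2\nu/(N+1))^{N+1}\big]\ge\tfrac12.$$
Hence, for large $N$,
$$\mathbb EJ\ge\frac M{3\sqrt\nu},\qquad\mathbb E[J(J-1)]\le\frac{2M^2}\nu.\tag{7}$$

**The comparisons.** Suppose that a cell has $s$ training points, among which a given sign leads the other by $D$. That sign has cost $(1-D/s)^2$, and its modified cost (2) is $(1-D/s)^2/(1-c/s)$.

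Measure every cost $z$ by $\nu(z-1)$, and classify cell points as minority, tied or majority according to $\mathcal B$. On $\mathcal G$, the following hold up to $o(1)$.

- A held-out minority point has cost at least $4$.
- A held-out tied point has cost $2$.
- A tied point has modified cost $c$ if the held-out point is outside its cell. It has modified cost $c-2$ if the held-out point has the opposite sign in its cell.
- A majority point has modified cost at most $c-2$, unless the held-out point has the same cell and sign.

Low points have unscaled modified cost zero, and a high point beats every point that is not high.

In both cases below, $c-2<\ell_1<\ell_2<2$. Since $c<4$, every high or minority point beats all points that are neither high nor minority. The number of high and minority points is
$$V_0=V-\tfrac12\sum_{b\text{ tied}}N_b\le m,$$
so all of them are uncovered.

**Proof of (3).** Take
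$$M=\min\{d,\lfloor aN^{1/3}\rfloor\},\qquad a^3=\frac\varepsilon{2\cdot72^2},\qquad\sigma=\frac\nu{20}.$$
Then $M/\sqrt\nu\le1/72$. On $\mathcal G$ there are three possibilities.

If $J=0$, a middle point beats all majority points, all low points and all smaller middle points. The $m-V$ largest middle points are therefore uncovered, and $U\ge m$.

If $J=1$, let $b$ be the tied cell. A point of this cell beats everything except possibly the $V_0$ points above and its own half of the cell. These number $V\le m$. Both halves of the cell are therefore uncovered, and $U\ge V+N_b/2\ge m+\nu/3$.

If $J\ge2$, then $U\ge V_0\ge m-J\nu$.

In every case $U-m\ge\nu[J/3-2J(J-1)]$. Outside $\mathcal G$, this inequality can fail by at most $2(N+1)$. By (7),
$$\mathbb EU-m\ge\frac{M\sqrt\nu}9-4M^2-o(1)\ge\frac{M\sqrt\nu}{18}-o(1).$$
Since $M\sqrt\nu=\sqrt{\varepsilon M(N+1)/2}$, relation (5) gives (3).

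**The case $c<2$.** In view of (3), assume $d>N^{1/3}$. Take $M=d$, $\sigma=\varepsilon(N+1)/16$ and $c<\ell_1<\ell_2<2$.

A tied point now also beats the points of all other tied cells, so every tied point is uncovered. Middle points now also beat tied points. On $\mathcal G\cap\{J\le M/4\}$ there are at least $m-V_0$ middle points, and the $m-V_0$ largest are uncovered. Thus $U\ge m+J\nu/2$ on this event.

By (7), $\mathbb P\{J>M/4\}=O(1/\nu)$. Hence
$$\mathbb EU-m\ge M\sqrt\nu/6-O(N/\nu).$$
The first term has order $N/\sqrt\nu$ and dominates the second. Relation (5) completes the proof. □

## C. Proof of Theorem 2

Put $\theta=c/2-1$, and give each regular index the score $s_j=\|u_j\|^2+\theta\|g_j\|^2$. If $k$ beats $j$ and $s_j\ge s_k$, then (6) gives
$$0\le s_j-s_k<-\theta(\|g_j\|^2+\|g_k\|^2)-2\langle g_j,g_k\rangle.\tag{8}$$
In particular, $g_j$ and $g_k$ are nonzero, and the cosine of their angle is less than $-\theta$.

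Select an uncovered index of smallest score. Discard it and all indices it does not beat, which removes at most $m$ indices. Repeat with the remaining uncovered indices until none is left. If $T$ indices are selected, then $U\le Tm$, and their vectors $g_k$ have pairwise cosines below $-\theta$.

Suppose $T\ge2$. The sum of the corresponding unit vectors has squared norm less than $T(1-(T-1)\theta)$. Hence $T\le\lceil1/\theta\rceil$ when $\theta>0$. Moreover, at most $d+1$ vectors in $\mathbb R^d$ can have pairwise negative inner products (Rankin, 1955). So $T\le R$, and (4) follows from (5).

For equality with $R\ge2$, use Section 3.2. Either all $N_a$ are equal, or all are at least $\lfloor(N+1)/R\rfloor$. Thus $y_a=v_a+O(1/N)$, uniformly in $i$.

Since $\sum_aN_ay_a=0$, holding out a point of cluster $a$ gives the estimate $-y_a/N$. That point has cost $4+2/N+O(N^{-2})$. A point in another cluster has modified cost
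$$4+\frac1N\Big(c-\frac2{R-1}\Big)+O(N^{-2}),$$
and the points with $Y=0$ have modified cost $O(N^{-2})$. The definition of $R$ gives $c-2/(R-1)<2$. For large $N$, each cluster point therefore beats everything outside its cluster. Hence $U\ge\min\{Rm,N+1\}$.

For $R=1$, use the same $X$ and a random permutation of $N+1$ responses that vanish in the first $d$ coordinates and have distinct norms. For $N>c$ all margins are zero, and $U=m$. This is the stack of paraboloids of Carè et al. (2017). □

## D. Proof of Theorem 3

For a class of sets of VC dimension $v$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{v/N}$ (Vershynin, 2018, Theorem 8.3.23). The sets $\{(X,Y):|Y-X\beta|\le z\}$ are intersections of two half-spaces in $\mathbb R^{d+1}$, so $v=O(d)$. Since $\mathbf q^c_{(i)}\ge\mathbf q_{(i)}$, part 1 follows.

For parts 2 and 3, we may assume that $c<4$ and that $N$ is large. Constants below depend only on $c$. Put
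$$\delta=(\log N/N)^{1/3},\qquad t=\delta/\log N,\qquad P=\lceil N\delta\rceil.$$
Then $1/P\le\delta^2$ and $1/(tP)\le\delta$.

In a sample with $S\succ0$, let $e_l$ be the residual of observation $l$, and write
$$x_l=S^{-1/2}X_l^T,\qquad h_l=\|x_l\|^2,\qquad p_l=e_lx_l.$$
For regular $l$, we have $e_l=(1-h_l)u_l$ and $p_l=(1-h_l)g_l$. Call $l$ *light* if $h_l\le t$. Since $\sum_lx_lx_l^T=I$, every nonzero $v$ and every $a>0$ satisfy
$$\#\{l\text{ not light}:\cos^2(x_l,v)\ge a\}\le\frac1{at}.\tag{9}$$

Deleting $l$ replaces $e_y$ by $e_y+\langle x_y,p_l\rangle/(1-h_l)$. Up to a common orthogonal transformation, it replaces $x_y$ by $(I-x_lx_l^T)^{-1/2}x_y$. Deletion never decreases a leverage. If $h_l,h_y\le2t$, the new quantities satisfy
$$h_y\le h_y'\le(1+Ct)h_y,\qquad\|p_y'-p_y\|\le Ct(\|p_y\|+\|p_l\|).\tag{10}$$

### D.1. An exchange lemma

Independence enters through the following principle. If two kinds of light observations are both plentiful, replacing one of the first kind by one of the second changes the distribution of the sample very little. Some care is needed because the kinds depend on the sample.

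Designate one or two observations as *roots*, and let $\Lambda$ be the largest $\|p_o\|$ among the roots $o$. Let $\Phi_1(l)$ and $\Phi_2(l)$ be functions of $p_l$ and the root vectors, defined for $\Lambda>0$ and invariant under common orthogonal transformations and rescalings. Assume, for a constant $L\ge1$, that:

- $\Phi_1(l)<1$ and $\Phi_2(l)<1$ cannot both hold, and each implies $\|p_l\|\le L\Lambda$;
- if $\|p_l\|\le(L+1)\Lambda$, moving all the vectors by at most $\eta\Lambda$, with $\eta\le1/2$, changes each function by at most $C\eta$.

For $a=1,2$, *pool $a$* consists of the light non-roots with $\Phi_a(l)\le0$. A sample with $S\succ0$ and $\Lambda>0$ is *rich* if its roots are light and both pools have at least $P$ members. In a sample with $S\succ0$ and $\Lambda>0$, a pair of non-roots $(l,z)$ is a *swap* if $\Phi_1(l)<1$, $\Phi_2(z)<1$, and $l$, $z$ and the roots have leverage at most $2t$.

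**Lemma 2.** *For an i.i.d. sample $\mathcal B$ of size $N+1$, there is a function $\chi(\mathcal B)\in[0,1]$ with*
$$\mathbb P\{\mathcal B\text{ is rich},\ \chi<1\}\le C\delta$$
*and the following property. Let $f,f^*$ take values in $[0,1]$ and be symmetric in the non-roots. If $f(\mathcal A-l)\le f^*(\mathcal A-z)$ for every swap $(l,z)$ in every sample $\mathcal A$ of size $N+2$, then*
$$\mathbb E[\chi f]\le\mathbb E[\chi f^*]+C\delta.$$

*Proof.* **Step 1: weights.** All samples in this proof contain the roots and have size at most $N+3$. Let $\zeta(v)=N^{-3v_+}$ for $v<1$, and $\zeta(v)=0$ otherwise. With $h_*$ the largest root leverage, define for each non-root
$$a_l=\zeta\big(\max\{\Phi_1(l),\,h_l/t-1,\,h_*/t-1\}\big).$$
Define $b_l$ in the same way from $\Phi_2$. Set both to zero if $S$ is singular or $\Lambda=0$. Put $A=\max\{P,\sum_y a_y\}$, $B=\max\{P,\sum_y b_y\}$, and
$$\varphi_l=\frac{a_l\sum_yb_y}{AB},\qquad\psi_l=\frac{b_l\sum_ya_y}{AB},\qquad w_l=\frac{a_l}A+\frac{b_l}B+N^{-2}.$$
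The sums $\sum\varphi_l$ and $\sum\psi_l$ have a common value $\omega\le1$, and $\omega=1$ for rich samples. Also $\varphi_l+\psi_l\le w_l\le3/P$ and $\sum w_l\le3$. Call $l$ *active* if $\varphi_l+\psi_l>0$.

**Step 2: stability.** A superscript $[l]$ denotes evaluation after deleting $l$. Call $l$ *tame* if $S\succ0$, $\Lambda>0$, $\max\{h_l,h_*\}\le2t$ and $\|p_l\|\le(L+1)\Lambda$. Active indices are tame.

Let $l$ be tame, and suppose that $a_y$ or $a_y^{[l]}$ is positive for some $y\ne l$. Then $h_y\le2t$, and (10) gives $\|p_y\|\le(L+1)\Lambda$. The argument of $\zeta$ therefore changes by at most $Ct$. Since $t\log N=\delta$,
$$|a_y^{[l]}-a_y|\le C\delta a_y+2N^{-3}.$$
Consequently $\sum a_y$ changes by at most $C\delta\sum a_y+2$, which is $O(\delta A)$. The same holds for the $b_y$. Thus, for tame $l$ and $y\ne l$,
$$|\varphi_y^{[l]}-\varphi_y|+|\psi_y^{[l]}-\psi_y|\le C\delta w_y,\qquad|\omega^{[l]}-\omega|\le C\delta.\tag{11}$$

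We also need the following fact about distinct indices $l,z$ in a sample $\mathcal A$.

(∗) *If $l$ is active in $\mathcal A$ or $\mathcal A-z$, and $z$ is active in $\mathcal A$ or $\mathcal A-l$, then both are tame in $\mathcal A$.*

Indeed, $S\succ0$ and the leverage conditions hold by monotonicity. With $\Lambda^*=\max\{\Lambda,\|p_l\|,\|p_z\|\}$, relation (10) gives $\Lambda^*\le L\Lambda+Ct\Lambda^*$. Hence $\Lambda^*\le(L+1)\Lambda$. If $\Lambda$ were zero, the root vectors would remain zero after either deletion, and neither index could be active.

**Step 3: three estimates.** Let $\mathbb E_s$ denote expectation for an i.i.d. sample with $s$ non-roots. For such a sample $\mathcal B$, define $\bar\varphi(\mathcal B)$ as $s+1$ times the conditional mean, given $\mathcal B$, of the weight $\varphi$ of a fresh observation appended to $\mathcal B$. Define $\bar\psi$ likewise. Exchangeability gives, for bounded $G$ symmetric in the non-roots,
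$$\mathbb E_{s+1}\sum_l\varphi_lG^{[l]}=\mathbb E_s[\bar\varphi\,G],\tag{12}$$
and the same for $\psi$. Below, $s$ ranges from $\lceil N/2\rceil$ to the number of non-roots in a sample of size $N+1$.

First, put $\gamma_l=\varphi_l-\psi_l$ and $\gamma_l^{[l]}=0$. Appending two independent observations gives
$$\mathbb E_s(\bar\varphi-\bar\psi)^2=\frac{s+1}{s+2}\,\mathbb E_{s+2}\sum_{l,z}\gamma_l^{[z]}\gamma_z^{[l]}.$$
The $\gamma_l$ sum to zero in every sample, so the double sum equals
$$\sum_{l,z}(\gamma_l^{[z]}-\gamma_l)(\gamma_z^{[l]}-\gamma_z).$$
This is a variant of the leave-two-out second moment calculation of Rogers and Wagner (1978). The diagonal contributes at most $9/P$. By (∗) and (11), each other term has absolute value at most $C\delta^2w_lw_z$. Therefore
$$\mathbb E_s|\bar\varphi-\bar\psi|\le C\delta.\tag{13}$$

Second, appending one observation and using (∗) and (11) gives
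$$\begin{aligned}\mathbb E_{s+1}\sum_l(\varphi_l+\psi_l)|\bar\varphi^{[l]}-\bar\varphi|
&\le\mathbb E_{s+2}\sum_{l\ne z}(\varphi_l^{[z]}+\psi_l^{[z]})\Big(|\varphi_z^{[l]}-\varphi_z|+\frac{\varphi_z}{s+2}\Big)\\&\le C\delta.\end{aligned}\tag{14}$$

Third, take $G=(\omega-2\bar\varphi)_+$. By (11), (14) and (12),
$$\mathbb E_{s+1}[\omega G]\le\mathbb E_{s+1}\sum_l\varphi_lG^{[l]}+C\delta=\mathbb E_s[\bar\varphi G]+C\delta\le\tfrac12\mathbb E_s[\omega G]+C\delta.$$
Iterating from $s=\lceil N/2\rceil$ gives $\mathbb E[\omega G]\le C\delta$ at sample size $N+1$. Set $\chi=\min\{1,4\bar\varphi\}$. A rich sample with $\chi<1$ has $\omega G>1/2$. This proves the first assertion.

**Step 4: the exchange.** Let $W=1/\max\{\bar\varphi,1/4\}$. This is a bounded Lipschitz function of $\bar\varphi$, and $\chi=\bar\varphi W$. Every pair with $\varphi_l\psi_z>0$ is a swap, and the two families of weights have equal sums. Hence $\sum_l\varphi_lf^{[l]}\le\sum_z\psi_z(f^*)^{[z]}$. By (12) and (14),
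$$\begin{aligned}\mathbb E_s[\chi f]&\le\mathbb E_{s+1}\Big[W\sum_l\varphi_lf^{[l]}\Big]+C\delta\\&\le\mathbb E_{s+1}\Big[W\sum_z\psi_z(f^*)^{[z]}\Big]+C\delta\le\mathbb E_s[\bar\psi Wf^*]+C'\delta.\end{aligned}$$
Finally, use (13) to replace $\bar\psi$ by $\bar\varphi$. □

### D.2. Proof of part 2

Choose $\lambda$ with $\sqrt3-1<\lambda<c-3$. Then $\sqrt{1-\lambda}+\sqrt2<\sqrt{3+\lambda}$. We can thus fix $\rho_1>\sqrt{1-\lambda}$, $\rho_2>\sqrt2$ and $\eta>0$ such that
$$\rho:=\rho_1+\rho_2+2\eta<\sqrt{3+\lambda}<2.$$
Use a single root $k$ and the functions
$$\Phi_1(l)=\frac1\eta\Big(\frac{\|p_l+p_k\|}{\|p_k\|}-\rho_1\Big),\qquad\Phi_2(l)=\frac1\eta\Big(\frac{\|p_l-p_k\|}{\|p_k\|}-\rho_2\Big).$$
They satisfy the assumptions of Section D.1.

In this subsection the score is $s_j=u_j^2+\lambda\|g_j\|^2$, or $+\infty$ if $j$ is not regular. Let $f$ indicate that $k$ is uncovered. Let $f^*$ indicate that $\#\{j:s_j\ge s_k\}\le m+2P$. By exchangeability,
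$$\mathbb Ef^*\le\alpha+\frac{2P}{N+1}.\tag{15}$$

**The hypothesis of Lemma 2 holds.** Let $(l,z)$ be a swap in $\mathcal A$, and suppose that $k$ is uncovered in $\mathcal A-l$. Put $\mathcal D=\mathcal A-l-k$ and $\mathcal B=\mathcal A-z$. Compute the scores, $u_j$, $g_j$ and $x_k$ in $\mathcal B$, and let
$$v=S_{\mathcal B}^{1/2}(\hat\beta_{\mathcal D}-\hat\beta_{\mathcal B-k}).$$

Since $S_{\mathcal D}\preceq(1-2t)^{-1}S_{\mathcal B}$, Lemma 1 applies with $c'=3+\lambda$ and $w=g_k-v$. For $j\in\mathcal B\cap\mathcal D$, it gives
$$\mathbf q_j^c(\mathcal D)\ge s_j-\|g_k-v\|^2.$$
The cost of $k$ at $\hat\beta_{\mathcal D}$ is $(u_k-\langle x_k,v\rangle)^2$. If $k$ beats $j$ in $\mathcal A-l$, it follows that
$$s_j-s_k<\|v-2g_k\|^2-(3+\lambda)\|g_k\|^2+Ct\|v\|^2.\tag{16}$$

To evaluate the right side, use the coordinates of $\mathcal A$. For $E\subseteq\{k,l,z\}$, the normal equations give
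$$S_{\mathcal A}^{1/2}(\hat\beta_{\mathcal A}-\hat\beta_{\mathcal A-E})=\Big(I-\sum_{a\in E}x_ax_a^T\Big)^{-1}\sum_{a\in E}p_a=\sum_{a\in E}p_a+O(t\|p_k\|).$$
Thus $g_k$ corresponds to $p_k$, and $v$ to $p_z-p_l$, up to errors $O(t\|p_k\|)$. Norms in the two coordinate systems differ by a factor $1+O(t)$. Because $\|p_z-p_k\|+\|p_l+p_k\|<\rho\|p_k\|$, we obtain
$$\|v-2g_k\|\le(\rho+O(t))\|g_k\|.$$
The right side of (16) is therefore negative. The only indices of $\mathcal B$ that can have $s_j\ge s_k$ are $l$ and the at most $m$ indices that $k$ fails to beat in $\mathcal A-l$. Hence $f^*(\mathcal A-z)=1$.

Lemma 2 now yields
$$\mathbb Ef-\mathbb Ef^*\le C\delta+\mathbb P\{f>f^*,\ \text{the sample is not rich}\}.\tag{17}$$

**Few roots are exceptional.** Fix a sample of size $N+1$. We count the choices of $k$ for which the event in (17) occurs.

If $f>f^*$, then $k$ beats more than $2P$ indices $j$ with $s_j\ge s_k$. By (6), each satisfies
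$$\|g_j+g_k\|^2<(1-\lambda)\|g_k\|^2,$$
and hence $\cos^2(x_j,x_k)>\lambda$. By (9), a given $j$ occurs in this way for at most $1/(\lambda t)$ indices $k$ that are not light. There are therefore at most $(N+1)/(2\lambda tP)\le CN\delta$ such indices $k$.

Now let $k$ be light. By (9), at most $1/(\lambda t)\le P$ of its indices $j$ are not light. The others belong to pool 1, since $p=(1+O(t))g$ for light indices. Richness can then fail only if pool 2 has fewer than $P$ members.

Among the light indices with $p_k\ne0$ whose pool 2 is this small, select one with largest $\|p_k\|$. Discard it and its pool 2, and repeat. If $k'$ is selected after $k$, then $\|p_{k'}\|\le\|p_k\|$ and $\|p_{k'}-p_k\|>\rho_2\|p_k\|$. Their cosine is therefore less than $-(\rho_2^2-2)/2$. As in Appendix C, the number of selections is bounded by a constant. Each removes at most $P$ indices.

In total there are at most $CN\delta$ exceptional roots. By exchangeability, the probability in (17) is at most $C\delta$. Together with (15), this proves part 2. □

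### D.3. Proof of part 3

Return to the scores of Appendix C, with $\theta=c/2-1\in(0,1)$. List the uncovered indices by increasing score. The $a$th beats at least $U-m-a+1$ later ones. Hence at least $(U-m)_+^2/2$ unordered pairs satisfy (8). By (5) and Jensen's inequality, it suffices to bound the expected number of such pairs by $CN^2\delta$.

By (9), at most $CN/t\le CN^2\delta$ of these pairs contain an index that is not light. Call the others *edges*. For roots $j,k$, put
$$T=\frac{e_k^2-e_j^2}{\Lambda^2},\qquad\xi_l=\frac{\langle p_l,p_k-p_j\rangle}{\Lambda^2}.$$
Since $0\le u_l^2-e_l^2\le2\|g_l\|^2$, relation (8) shows that every edge satisfies
$$|T|\le6,\qquad\langle p_j,p_k\rangle\le-\theta\Lambda^2/3.\tag{18}$$

Let $L_0=3/\theta$ and $\eta=\theta/10$. For each of the finitely many $\mu\in\eta\mathbb Z$ with $|\mu|\le2L_0+1$, use
$$\Phi_1(l)=\max\Big\{\frac{\|p_l\|}\Lambda-L_0,\frac{\xi_l-\mu}\eta\Big\},\qquad\Phi_2(l)=\max\Big\{\frac{\|p_l\|}\Lambda-L_0,\frac{\mu+3\eta-\xi_l}\eta\Big\}.$$
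Call an edge *rich* if the sample rooted at it is rich for some $\mu$, and *poor* otherwise.

**Rich edges.** Deleting a tame index $y$ changes $e_k^2-e_j^2$ by $(2\xi_y+O(t))\Lambda^2$, and multiplies $\Lambda$ by $1+O(t)$. A swap has $\xi_z-\xi_l>\eta$. For $|\tau|\le7$, the inequality $T^{[l]}>\tau$ therefore implies $T^{[z]}>\tau+\eta$.

Apply Lemma 2 to the indicators of $\{T>\tau\}$ and $\{T>\tau+\eta\}$, taken to be zero where $T$ is undefined. It gives
$$\mathbb P\{\text{rich},\ \tau<T\le\tau+\eta\}\le C\delta.$$
Sum over $\mu$ and over intervals covering $[-6,6]$. The expected number of rich edges is at most $CN^2\delta$.

**Poor edges.** We claim that there are at most $KP(N+1)$ poor edges, for a large constant $K$. Otherwise, repeatedly deleting vertices of small degree leaves a nonempty graph of poor edges with minimum degree at least $KP$. Let $\bar p_k$ be the average of $p_l$ over the neighbors $l$ of $k$ in this graph.

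Fix an edge $\{j,k\}$. By (18), all neighbors of its endpoints have $\|p_l\|\le L_0\Lambda$, and so $|\xi_l|\le2L_0$. Among light non-roots with $\|p_l\|\le L_0\Lambda$, the $P$th smallest and $P$th largest values of $\xi_l$ differ by at most $4\eta$, since otherwise the edge would be rich. Thus all but $3P$ neighbors of either endpoint have $\xi_l$ in one common interval of length $4\eta$. For large $K$,
$$|\langle\bar p_j-\bar p_k,\,p_k-p_j\rangle|\le(4\eta+24L_0/K)\Lambda^2<\theta\Lambda^2/2.$$
On the other hand, summing over the edges and using (18) gives
$$\sum_{\{j,k\}}\langle\bar p_j-\bar p_k,\,p_k-p_j\rangle=\sum_k\deg(k)\|\bar p_k\|^2-2\sum_{\{j,k\}}\langle p_j,p_k\rangle\ge\frac{2\theta}3\sum_{\{j,k\}}\Lambda^2,$$
where $\Lambda$ is evaluated separately for each edge. This contradiction proves the claim. Since $KP(N+1)\le CN^2\delta$, part 3 follows. □
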